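\documentclass[a4paper]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\var}{{\rm Var}\,}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The smallest variance of intrinsic volumes\\ of inscribed random polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $K_n$ be the convex hull of $n$ independent uniform points in a convex body
$K\subset\R^d$, and let $1\le s\le d-1$. If $K$ is smooth with positive curvature, then the
variance of the intrinsic volume $V_s(K_n)$ is known to have order $n^{-(d+3)/(d+1)}$. We prove
that this is the smallest possible order among all convex bodies if and only if $s\le (d+1)/2$.
For larger $s$ the variance is always at least $c(K)\,n^{-1-1/(d-s+1)}$, and we construct bodies
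that attain this bound up to a factor $n^{o(1)}$. Neither polytopes nor smooth bodies of positive
curvature do so. The main tools are Macbeath regions, an $L^2$ inequality for caps, and infinite
Minkowski sums of convex hulls of nets on the sphere.
\end{abstract}

\section{Notation}

The dimension $d\ge2$ is fixed. We write $o$, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, $B^d$ and
$S^{d-1}$ for the origin, scalar product, norm, unit ball and unit sphere of $\R^d$. Lebesgue
measure in dimension $s$ is $\lambda_s$, and $du$ is the surface measure on $S^{d-1}$. A convex
body is a compact convex set with interior points. Its support function is $h_K$, and its intrinsic
volumes are $V_s(K)$, see \cite{SchW08}. The space of convex bodies carries the Hausdorff metric.
For a set $T$, its convex hull is $[T]$, its polar is $T^\circ$, and its orthogonal projection to
a subspace $L$ is $T|L$. The Grassmannian $G(d,s)$ has the invariant probability measure $\nu_s$.
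Indicators are written $\I(\cdot)$.

The number $n$ is always large. Positive constants are denoted by $c$ and $A$, and their values may
change from line to line. They may depend on $d$ and on the body $K$, but never on $n$, or on the
cap, direction or point under consideration. We write $f\ll g$ for $f\le cg$, and $f\approx g$ for
$f\ll g\ll f$. For $o$-symmetric convex bodies, $D\approx D'$ means $cD\subset D'\subset AD$.

\section{History and results}

Let $x_1,\ldots,x_n$ be independent uniform points in a convex body $K\subset\R^d$, and put
$K_n=[x_1,\ldots,x_n]$. Suppose first that $\partial K$ is $C^2_+$, that is, twice continuously
differentiable with positive Gaussian curvature. B\'ar\'any, Fodor and V\'{\i}gh \cite{BFV10}
showed that then
\begin{equation}\label{smooth}
\var V_s(K_n)\approx n^{-\frac{d+3}{d+1}},\qquad s=1,\ldots,d.
\end{equation}
The case $s=d$ is due to Reitzner \cite{Rei03,Rei05}. The case $s=1$ is due to B\"or\"oczky, Fodor,
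Reitzner and V\'{\i}gh \cite{BFRV09}, who only need a rolling ball. Later work added variance
asymptotics in the ball (Calka, Schreiber and Yukich \cite{CSY13}) and central limit theorems in
$C^2_+$ bodies (Th\"ale, Turchi and Wespi \cite{TTW18}).

The order in (\ref{smooth}) does not depend on $s$. We ask whether it is the least possible:
\emph{how small can the variance of $V_s(K_n)$ be, if $K$ is an arbitrary convex body?}

For the volume the answer is known. B\'ar\'any and Reitzner \cite{BR10} bounded the variance from
below by the volume of the wet part of $K$ divided by $n$. Together with a theorem of B\'ar\'any and
Larman \cite{BL88}, this gives
\begin{equation}\label{volume}
\var V_d(K_n)\gg n^{-2}(\log n)^{d-1}
\end{equation}
for every $K$, and polytopes attain this order \cite{BR10}. The variance of the area in general
planar bodies was studied by Pardon \cite{Par11}, and planar examples with orders between
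(\ref{smooth}) and (\ref{volume}) are given by Th\"ale and Winter \cite{TW26}. For $s<d$, the
expectation of $V_s(K_n)$ in general bodies was studied by Schneider \cite{Sch87} and B\'ar\'any
\cite{Bar89}. We know of no published work on the smallest variance for any $s<d$.

The answer changes at the middle dimension. Define
$$
\alpha_s=1+\max\left\{\frac2{d+1},\,\frac1{d-s+1}\right\}=
\begin{cases}
\dfrac{d+3}{d+1}&\text{if } s\le\frac{d+1}2,\\[2ex]
\dfrac{d-s+2}{d-s+1}&\text{if } s\ge\frac{d+1}2.
\end{cases}
$$

\begin{theorem}\label{lower}
Let $K\subset\R^d$ be an arbitrary convex body. Then, for $s=1,\ldots,d-1$,
$$
\var V_s(K_n)\gg n^{-\alpha_s}.
$$
\end{theorem}

For $s\le(d+1)/2$, the lower bound in (\ref{smooth}) therefore needs no assumption on the boundary,
and $C^2_+$ bodies have the smallest order of variance. For larger $s$ they do not, but the exponent
$\alpha_s$ is still best possible.

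\begin{theorem}\label{upper}
Let $(d+1)/2<s\le d-1$. There is a dense set of convex bodies $K\subset\R^d$ such that, for all
large $n$,
$$
\var V_s(K_n)\le n^{-\alpha_s}\exp\left(c(K)\sqrt{\log n}\,\log\log n\right).
$$
\end{theorem}

For example, the smallest variance of the surface area is $n^{-3/2+o(1)}$ in every dimension
$d\ge3$. The ball attains it for $d=3$, but gives $n^{-7/5}$ for $d=4$. We do not determine the
exact size of the subpolynomial factor in Theorem~\ref{upper}, nor whether one is needed.

A body that minimizes one variance pays for it in the later ones.

\begin{theorem}\label{trade}
Let $K\subset\R^d$ be an arbitrary convex body and let $1\le s<s'\le d$. Then
$$
\big(n^{\alpha_s}\var V_s(K_n)\big)^{d+1}\cdot\var V_{s'}(K_n)\gg n^{-\alpha_s}.
$$
In particular, if $\var V_s(K_n)=n^{-\alpha_s+o(1)}$, then
$\var V_{s'}(K_n)\ge n^{-\alpha_s-o(1)}$.
\end{theorem}

Thus no body attains two different exponents $\alpha_s$ and $\alpha_{s'}$. Since polytopes attain
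(\ref{volume}), the choice $s'=d$ shows that no polytope is extremal for any $s<d$. Along
subsequences, however, a typical body attains each of the exponents.

\begin{theorem}\label{baire}
For all convex bodies $K\subset\R^d$ outside a set of first Baire category,
$$
\liminf_{n\to\infty}\frac{\log\var V_s(K_n)}{\log n}=-\alpha_s,\qquad s=1,\ldots,d-1.
$$
\end{theorem}

The threshold arises as follows. To a cap of volume $1/n$ we attach $d-1$ numbers that play the role
of principal curvatures. The cap contributes to the variance the square of the product of the
$d-s$ largest ones, times $n^{-2}$. This square dominates the product of the $2(d-s)$ largest ones,
provided that there are so many, that is, provided that $s\ge(d+1)/2$.

\section{Tools}

This section collects two variance inequalities, some facts about caps, and two lemmas.

Put $\Delta(x)=V_s([K_{n-1},x])-V_s(K_{n-1})\ge0$ and $g(x)=\E\Delta(x)$ for $x\in K$. Then
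\begin{equation}\label{twosided}
n\,\var g(x_n)\le\var V_s(K_n)\le n\,\E\Delta(x_n)^2 .
\end{equation}
The right side is the Efron--Stein inequality \cite{ES81}, first applied to random polytopes by
Reitzner \cite{Rei03}. The left side is H\'ajek's projection inequality \cite{Haj68}: the variance of
a function $f$ of independent variables $x_i$ is at least $\sum_i\var\E(f\,|\,x_i)$.

For $0\le j\le d-1$, the invariant measure of a set $\F$ of $j$-dimensional flats is
$$
\mu_j(\F)=\int_{G(d,d-j)}\lambda_{d-j}\{y\in L: y+L^\perp\in\F\}\,\nu_{d-j}(dL).
$$
By Kubota's formula \cite{SchW08},
\begin{equation}\label{kubota}
\Delta(x)=c(d,s)\,\mu_{d-s}\{F: F\cap[K_{n-1},x]\ne\emptyset,\ F\cap K_{n-1}=\emptyset\}.
\end{equation}

We index caps by vectors $\xi\ne o$. Let
$$
\tau_\xi(x)=h_K(\xi)-\langle\xi,x\rangle,\qquad C_\xi=\{x\in K:\tau_\xi(x)\le1\},\qquad
D_\xi=C_\xi-C_\xi .
$$
The cap $C_\xi$ has normal $u=\xi/\|\xi\|$ and height $t=1/\|\xi\|$. Except in
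Lemma~\ref{laplace}, we only consider caps different from $K$, so that $h_{D_\xi}(\xi)=1$. Choose
$y_0\in K$ with $\tau_\xi(y_0)=0$. Convexity gives $C_{\xi/a}\subset y_0+a(C_\xi-y_0)$ for $a\ge1$.
Hence
\begin{equation}\label{differ}
x-y\in\max\{1,\tau_\xi(x),\tau_\xi(y)\}\,D_\xi\qquad\text{for all }x,y\in K.
\end{equation}

The cap contains a homothetic copy of $K$ with ratio $\gg t$, so the inradius of $D_\xi$ is
$\approx t$. It follows that $D_\xi\approx(D_\xi|u^\perp)+[-tu,tu]$. Let
$\ell_1\le\cdots\le\ell_{d-1}$ be the semi-axes of the John ellipsoid of $D_\xi|u^\perp$, with
orthonormal directions $e_1,\ldots,e_{d-1}$. Then
\begin{equation}\label{box}
D_\xi\approx[-tu,tu]+\sum_{i=1}^{d-1}[-\ell_ie_i,\ell_ie_i],\qquad
\lambda_d(C_\xi)\approx t\ell_1\cdots\ell_{d-1},\qquad t\ll\ell_i\ll1 .
\end{equation}
The curvatures mentioned in Section~2 are the numbers $t/\ell_i^2$. We set $\sigma_0(\xi)=1$ and
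$$
\sigma_j(\xi)=\prod_{i=1}^j\frac t{\ell_i^2},\qquad\text{so that}\qquad
\lambda_d(C_\xi)\,\sigma_j(\xi)\approx t\prod_{i\le j}\frac t{\ell_i}\prod_{i>j}\ell_i .
$$

Lemma~1 of \cite{BFV10} states that $\nu_{d-j}\{L:\angle(v,L)\le\theta\}\approx\theta^j$ for a unit
vector $v$ and small $\theta$. We need an anisotropic version of it.

\begin{lemma}\label{flats}
Let $0\le j\le d-1$ and $x\in\R^d$, and let $a>0$ be a constant.
\begin{itemize}
\item[(i)] The $j$-flats that meet $x+aD_\xi$ and are orthogonal to a nonzero vector of
$\xi+aD_\xi^\circ$ have measure $\gg\lambda_d(C_\xi)\sigma_j(\xi)$.
\item[(ii)] The $j$-flats that meet $x+aD_\xi$ and are orthogonal to a unit vector $v$ with
$h_{D_\xi}(v)\le at$ have measure $\ll\lambda_d(C_\xi)\sigma_j(\xi)$.
\end{itemize}
\end{lemma}

\begin{proof}
Both statements are clear for $j=0$, so let $j\ge1$.

(i) Consider the flat through $x+b_0u+\sum_{k>j}b_ke_k$ that is parallel to the vectors
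$$
e_i+\beta_iu+\sum_{k>j}\beta_{ik}e_k,\qquad i=1,\ldots,j,
$$
where $|b_0|\le ct$, $|b_k|\le c\ell_k$, $|\beta_i|\le ct/\ell_i$ and $|\beta_{ik}|\le1$. It is
orthogonal to $(u-\sum_{i\le j}\beta_ie_i)/t$. By (\ref{box}), it has the required properties if $c$
is small. The slopes are bounded, so $\mu_j$ has density $\approx1$ in these coordinates.
Multiplying the lengths of the intervals proves (i).

(ii) Let $U$ be the set of unit vectors $v$ with $h_{D_\xi}(v)\le at$. By (\ref{box}), it lies in the
box $[-u,u]+\sum_i[-\theta_ie_i,\theta_ie_i]$, where $\theta_i=At/\ell_i$. We claim that
\begin{equation}\label{aniso}
\nu_{d-j}\{L:L\cap U\ne\emptyset\}\ll\theta_1\cdots\theta_j .
\end{equation}
We may assume $\theta_j\le1$. Take a maximal $\theta_j$-separated subset of $U$, say with $N$ points.
Its dilates by the factors $1,\,1-\theta_j/2,\,1-\theta_j,\ldots$ that lie in $[1/2,1]$ form a
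$(\theta_j/2)$-separated set of at least $N/\theta_j$ points in the box. Such a set has
$\ll\theta_j^{-1}\prod_{i\le j}(\theta_i/\theta_j)$ points. So $U$ is covered by
$N\ll\prod_{i\le j}(\theta_i/\theta_j)$ balls of radius $\theta_j$, and the lemma quoted above gives
(\ref{aniso}).

If $v\in L\cap U$, then $D_\xi|L$ has width $\ll t$ in direction $v$. Its projection to
$L\cap v^\perp$ has volume $\ll\ell_{j+1}\cdots\ell_{d-1}$ by (\ref{box}). Thus
$\lambda_{d-j}(D_\xi|L)\ll t\ell_{j+1}\cdots\ell_{d-1}$, and (ii) follows.
\end{proof}

In a general convex body, many caps of the same volume and of very different shapes may share a
point. The next lemma controls this overlap. Its proof adapts the contour argument that Fej\'er and
Riesz \cite{FR21} gave for Hilbert's inequality.

\begin{lemma}\label{laplace}
For every measurable $\psi:\R^d\to[0,\infty)$,
$$
\int_K\left(\int_{\R^d}\I(x\in C_\xi)\psi(\xi)\,d\xi\right)^2dx\le
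e^2(2\pi)^d\int_{\R^d}\psi(\xi)^2d\xi .
$$
\end{lemma}

\begin{proof}
By duality it suffices to show $\int(\int_{C_\xi}f)^2d\xi\le e^2(2\pi)^d\int_Kf^2$ for nonnegative
$f\in L^2(K)$. By Fatou's lemma we may take $f$ smooth, with compact support in the interior of $K$.
For $u\in S^{d-1}$ the function
$$
\Phi_u(\zeta)=\int_Kf(x)e^{-\zeta\tau_u(x)}dx
$$
is entire. Since $\tau_u\ge0$ on $K$, integration by parts in direction $u$ shows that it decays
faster than any power of $|\zeta|$ in the half-plane ${\rm Re}\,\zeta\ge0$. So we may rotate the path
of integration:
$$
\int_0^\infty\Phi_u(r)^2r^{d-1}dr={\rm i}^d\int_0^\infty\Phi_u({\rm i}r)^2r^{d-1}dr
\le\int_0^\infty|\hat f(ru)|^2r^{d-1}dr,
$$
where $\hat f(\xi)=\int f(x)e^{{\rm i}\langle\xi,x\rangle}dx$. Now use
$\int_{C_{ru}}f\le e\,\Phi_u(r)$, integrate over $u$, and apply Plancherel's theorem.
\end{proof}

\section{Proof of the lower bound in Theorem~\ref{lower}}

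We choose a family of caps and bound the variance by a sum over the family. Then we show that the
caps carry bounded total area and a definite amount of curvature. H\"older's inequality finishes
the proof.

Assume that $o$ is interior to $K$, and put $\eps=1/n$. The family is chosen by means of Macbeath
regions, as in \cite{ELR70} and \cite{BL88}. For $x\in K$ let $M(x)=(K-x)\cap(x-K)$. If
$x\in z+\frac12M(z)$, then
\begin{equation}\label{macb}
\tfrac12M(z)\subset M(x)\subset2M(z).
\end{equation}
The first inclusion is clear. The second holds because $z$ is the midpoint of $x$ and $2z-x\in K$.

Let $z$ be the centroid of a cap $C_\xi$. Then $z-C_\xi\subset d(C_\xi-z)$, so
$z+\frac1{d+1}D_\xi\subset C_\xi$. Moreover $\tau_\xi\le2$ on $z+M(z)$. With (\ref{differ}) we get
\begin{equation}\label{centroid}
\tfrac1{d+1}D_\xi\subset M(z)\subset D_\xi,\qquad\tau_\xi(z)\le1-\tfrac1{d+1}.
\end{equation}

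Choose a maximal family of caps $C_i=C_{\xi_i}$ of volume $\eps$, with centroids $z_i$, for which the
regions $R_i=z_i+\frac12M(z_i)$ are pairwise disjoint. Write $D_i=D_{\xi_i}$, let $t_i$ be the height
of $C_i$, and put $a_i=\eps/t_i$. By (\ref{box}), $\eps\ll t_i\ll\eps^{1/d}$.

\begin{lemma}\label{sumsq}
For $0\le j\le d-1$ we have $\var V_{d-j}(K_n)\gg\eps^2\sum_i\sigma_j(\xi_i)^2$.
\end{lemma}

\begin{proof}
Let $s=d-j$ and $c_0=1/(2d+2)$. Fix $i$, write $\tau=\tau_{\xi_i}$, and let
$x\in z_i+c_0D_i\subset R_i$. Then $\tau(x)\le1-c_0$ by (\ref{centroid}). We show that
\begin{equation}\label{glarge}
g(x)\gg\eps\,\sigma_j(\xi_i).
\end{equation}

Let $\tau$ attain its maximum $T$ on $K$ at $y_1$. For large $n$ we have $T\ge4$. On the set
$(1-2/T)C_i+(2/T)y_1\subset K$ we have $2\le\tau\le3$. This set contains a translate of a constant
multiple of the box in (\ref{box}). Cut this translate into $3^d$ congruent boxes, and let $Q$ be the
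middle one.

Consider the event that $C_i$ contains none of $x_1,\ldots,x_{n-1}$, while each of the $2^d$ corner
boxes contains exactly one. These sets are disjoint and have volume $\approx1/n$, so the event has
probability $\gg1$. If it occurs, then $Q\subset K_{n-1}\subset\{\tau>1\}$, and $[K_{n-1},x]$ contains
$$
Q'=(1-c_0/6)x+(c_0/6)Q .
$$
On $Q'$ we have $\tau\le1-c_0/2$.

Let $F$ be a $j$-flat through a point $y\in Q'$ that is orthogonal to some
$\xi'\in\xi_i+(c_0/4)D_i^\circ$. If $F$ contained a point $y'\in K$ with $\tau(y')>1$, then
(\ref{differ}) would give
$$
\tau(y')-\tau(y)=\langle\xi_i-\xi',y-y'\rangle\le(c_0/4)\tau(y'),
$$
and so $\tau(y)>1-c_0/4$, which is false. Thus $F$ meets $[K_{n-1},x]$ and misses $K_{n-1}$. As $Q'$
contains a translate of $cD_i$, (\ref{glarge}) follows from (\ref{kubota}) and Lemma~\ref{flats}(i).

A small fixed ball $B_0$ around $o$ lies in $K_{n-1}$ except with probability $\ll e^{-cn}$. So
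$g\ll e^{-cn}$ on $B_0$, whereas $\eps\sigma_j(\xi_i)\gg\eps^{j+1}$. Therefore
$$
\var g(x_n)=\tfrac12\E\big(g(x_1)-g(x_2)\big)^2
\gg\sum_i\int_{z_i+c_0D_i}\int_{B_0}(g(x)-g(y))^2\,dy\,dx
\gg\eps^3\sum_i\sigma_j(\xi_i)^2 .
$$
Now apply (\ref{twosided}).
\end{proof}

\begin{lemma}\label{total}
We have $\sum_ia_i\ll1$, and $\sum_ia_i\sigma_q(\xi_i)\gg1$ for $q=1,\ldots,d-1$.
\end{lemma}

\begin{proof}
Write $x\in K\setminus\{o\}$ as $x=(1-\varrho(x))y$ with $y\in\partial K$. Then $\varrho(x)$ is
comparable to the distance from $x$ to $\partial K$, which is the inradius of $M(x)$. For $x\in R_i$,
(\ref{macb}) and (\ref{centroid}) give $M(x)\approx D_i$. Hence $\varrho(x)\approx t_i$ and
$\lambda_d(M(x))\approx\eps$. With $R=\bigcup_iR_i$ we obtain
$$
\sum_ia_i\approx\int_R\frac{dx}{\varrho(x)} .
$$

Let $x,x'\in R$ lie on one ray from $o$, with $\varrho(x)<\varrho(x')$. Both numbers are below $1/2$,
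so a homothety with centre $o$ shows that $M(x)\subset2M(x')$. For $o$-symmetric convex bodies
$M\subset M'$ and a unit vector $v$ we have
$$
\lambda_d(M)\le2h_M(v)\lambda_{d-1}(M'\cap v^\perp)\le d\,\frac{h_M(v)}{h_{M'}(v)}\lambda_d(M').
$$
Since $M(x)$ and $M(x')$ have comparable volumes, it follows that $M(x)\approx M(x')$, and so
$\varrho(x)\approx\varrho(x')$. Thus the integral of $d\varrho/\varrho$ over the part of any ray in $R$
is bounded. Polar coordinates give the first assertion.

Let $C_\xi$ be any cap of volume $\eps$, with normal $u$, height $t$ and centroid $z$. By maximality,
$z+\frac12M(z)$ meets some $R_i$. Then $D_\xi\approx D_i$, and consequently
\begin{equation}\label{cover}
t\approx t_i,\qquad h_{D_i}(u)\le At_i,\qquad C_\xi\subset z_i+AD_i .
\end{equation}
With this $A$, let $\F_i$ be the set of $q$-flats that meet $z_i+AD_i$ and are orthogonal to a unit
vector $v$ with $h_{D_i}(v)\le At_i$.

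Take $L\in G(d,d-q)$ and a relative boundary point $y$ of $K|L$, with outer unit normal $u\in L$.
Apply (\ref{cover}) to the cap of volume $\eps$ with normal $u$. For $0\le\varrho\le ct_i$ the flat
$(1-\varrho)y+L^\perp$ meets this cap, so it belongs to $\F_i$. By polar coordinates in $L$,
$$
\int_L\sum_it_i^{-1}\I(x+L^\perp\in\F_i)\,dx\gg1 .
$$
Integration over $L$ and Lemma~\ref{flats}(ii) yield
$1\ll\sum_it_i^{-1}\mu_q(\F_i)\ll\sum_ia_i\sigma_q(\xi_i)$.
\end{proof}

Now fix $s\le d-1$ and put
$$
q=\min\{2(d-s),\,d-1\},\qquad S(p)=\sum_ia_i\sigma_q(\xi_i)^p,\qquad p_j=\frac{2j}q+\frac1{q+2}.
$$
Note that $\alpha_s=1+2/(q+2)$. Lemma~\ref{total} and H\"older's inequality give
\begin{equation}\label{holder}
S(p)\gg1\qquad\text{for every fixed }p\ge1 .
\end{equation}
A cap of volume $\eps$ satisfies $\eps\ll t\ell_1\cdots\ell_q$ by (\ref{box}), that is,
$t^{q+2}\gg\eps^2\sigma_q$. The factors $t/\ell_i^2$ decrease with $i$, so
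$\sigma_j\ge\sigma_q^{j/q}$ for $j\le q$. Hence Lemma~\ref{sumsq} yields
\begin{equation}\label{moment}
\var V_{d-j}(K_n)\gg\eps\sum_ia_it_i\,\sigma_j(\xi_i)^2\gg n^{-\alpha_s}S(p_j),
\qquad 0\le j\le q .
\end{equation}
For $j=d-s$ we have $j\le q\le2j$, so $p_j>1$. Theorem~\ref{lower} follows from (\ref{holder}) and
(\ref{moment}).

\section{Proof of the upper bound in Theorem~\ref{upper}}

Throughout this section
$$
j=d-s,\qquad q=2j,\qquad k=d-1-q .
$$
The assumption on $s$ says that $j\ge1$ and $k\ge1$. We first bound the variance by an integral over
caps, in any convex body. Then we construct $K$ and estimate the integral.

\begin{lemma}\label{integral}
Let $K$ be a convex body, let $\eps=A(\log n)/n$ with $A$ sufficiently large, and put
$\Xi=\{\xi:\eps\le\lambda_d(C_\xi)\le4^d\eps\}$. Then
$$
\var V_s(K_n)\ll n\eps^4\int_\Xi\sigma_j(\xi)^2d\xi+n^{-2}.
$$
\end{lemma}

\begin{proof}
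We use the $\eps$-net theorem \cite{HW87}. For $p\ge8/N$, the probability that some half-space of
probability greater than $p$ contains none of $N$ independent points is $\ll N^{d+1}2^{-pN/2}$. So,
outside an event of probability $n^{-3}$, every cap missing $K_{n-1}$ has volume at most $\eps$. The
exceptional event contributes $\ll n^{-2}$ to the right side of (\ref{twosided}), and we assume that
it does not occur.

Let $x\in K$, and let $F$ be a $j$-flat that meets $[K_{n-1},x]$ and misses $K_{n-1}$. Some hyperplane
through $F$ bounds a closed half-space that misses $K_{n-1}$, and this half-space must contain $x$.
So there is a cap $C_{\xi_0}$ of volume $\eps$ that contains $x$, meets $F$, and has
$\xi_0\perp F$.

Take $\xi\in\frac12\xi_0+\frac14D_{\xi_0}^\circ$. By (\ref{box}), these $\xi$ fill a set of volume
$\gg1/\eps$. Choose $y_0\in K$ with $\tau_{\xi_0}(y_0)=0$. By (\ref{differ}),
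$$
\left|\langle\xi,y_0-y\rangle-\tfrac12\tau_{\xi_0}(y)\right|\le\tfrac14\max\{1,\tau_{\xi_0}(y)\}
\qquad\text{for }y\in K .
$$
In particular $0\le\tau_\xi(y_0)\le1/4$. Since
$\tau_\xi(y)=\tau_\xi(y_0)+\langle\xi,y_0-y\rangle$, we deduce that
$C_{\xi_0}\subset C_\xi\subset C_{\xi_0/4}$. Thus $\xi\in\Xi$, $x\in C_\xi$ and
$D_{\xi_0}\subset D_\xi\subset4D_{\xi_0}$. In particular the two caps have comparable heights.

Let $\F_\xi$ be the set of $j$-flats that meet $C_\xi$ and are orthogonal to a unit vector $v$ with
$h_{D_\xi}(v)\le a/\|\xi\|$. For a suitable constant $a$ we have just seen that $F\in\F_\xi$. Hence
$$
1\ll\eps\int_\Xi\I(x\in C_\xi)\,\I(F\in\F_\xi)\,d\xi .
$$
Integrate over $F$. By (\ref{kubota}) and Lemma~\ref{flats}(ii),
$$
\Delta(x)\ll\eps^2\int_\Xi\I(x\in C_\xi)\,\sigma_j(\xi)\,d\xi .
$$
Lemma~\ref{laplace} and (\ref{twosided}) complete the proof.
\end{proof}

The body $K$ will be an infinite Minkowski sum. It starts with a polytope. Each further summand is
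much smaller than the one before. It looks like a ball in those directions where the sum so far has
a face of dimension at least $k$, and like a coarse polytope elsewhere. The iteration was suggested
by the staircase laminates of Faraco \cite{Far03}. The summands come from nets of Whitney type.

For a compact convex set $P$ write $P(u,t)=\{y\in P:\langle y,u\rangle\ge h_P(u)-t\}$.

\begin{lemma}\label{net}
Let $w:S^{d-1}\to[0,1]$ be $1$-Lipschitz and positive almost everywhere. Let
$\omega_2,\omega_3,\ldots$ be finite measures on $S^{d-1}$ with positive densities. Then there are a
compact convex set $P\subset B^d$ and $1$-Lipschitz functions
$0\le\delta_1\le\cdots\le\delta_{d-1}\le w$ such that the following hold for all $u\in S^{d-1}$ and
$t>0$.
\begin{itemize}
\item[(i)] $P(u,t)$ lies within distance $w(u)+\sqrt{2t}$ of $u$.
\item[(ii)] If $\delta_b(u)>0$, then $P(u,t)$ lies within distance $t/\delta_b(u)$ of a flat of
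dimension at most $b-1$.
\item[(iii)] If $w(u)^2\le t\le1$, then $P(u,t)$ has width at least $\sqrt t$ in every direction
orthogonal to $u$.
\item[(iv)] The function $Y=\prod_{b=1}^{d-1}(w/\delta_b)$ satisfies
$\int Y^{1-1/N}d\omega_N\le N^{c}\,\omega_N(S^{d-1})$ for all $N\ge2$, where $c$ depends only on $d$.
In particular, $\delta_1>0$ almost everywhere.
\end{itemize}
\end{lemma}

\begin{proof}
All constants in this proof depend only on $d$. Let $Z\subset\{w>0\}$ be a maximal set for which the
spherical caps $B_z=\{x\in S^{d-1}:\|x-z\|\le w(z)/100\}$, $z\in Z$, are pairwise disjoint. It is
countable. Choose $x_z\in B_z$ uniformly and independently. Let $X=\{x_z:z\in Z\}$, and let $P$ be
the closure of $[X]$.

If $w(u)>0$, then maximality gives $z\in Z$ with $\|u-z\|\le(w(u)+w(z))/100$. The Lipschitz property
yields $\|u-z\|\le2w(u)/99$, and so
\begin{equation}\label{dense}
{\rm dist}(u,X)\le w(u)/30 .
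\end{equation}
By continuity this holds for all $u$. For $w(u)>0$, let $Z(u)$ be the set of $z\in Z$ for which $B_z$
comes within distance $w(u)/2$ of $u$. Such $z$ satisfy $\|z-u\|\le0.52\,w(u)$. Hence
$w(z)\approx w(u)$, and $B_z$ lies within distance $w(u)$ of $u$. Comparing areas, we see that
$Z(u)$ has a bounded number of elements.

For $b=0,\ldots,d-1$ define
$$
\rho_b(u)=\min\big\{w(u)/2,\ \inf\{\rho:\ \#(X\cap(u+\rho B^d))\ge b+1\}\big\},
\qquad\delta_b=\tfrac12(\rho_b-\rho_0).
$$
These functions are $1$-Lipschitz, and $\rho_0={\rm dist}(\cdot,X)$.

(i) We have $h_P(u)=1-\rho_0(u)^2/2$. So every $y\in P(u,t)$ satisfies
$\|y-u\|^2\le2-2\langle y,u\rangle\le\rho_0(u)^2+2t$.

(ii) At most $b$ points of $X$ are closer to $u$ than $\rho_b(u)$, and a nearest point $x_0$ is among
them. Let $H$ be their affine hull. Any other $x\in X$ has $\rho=\|x-u\|\ge\rho_b(u)$, and so
$$
h_P(u)-\langle x,u\rangle=\tfrac12(\rho-\rho_0(u))(\rho+\rho_0(u))\ge\delta_b(u)\|x-x_0\| .
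$$
Thus $\delta_b(u)\,{\rm dist}(x,H)\le h_P(u)-\langle x,u\rangle$ for all $x\in X$. By convexity this
holds for all $x\in P$.

(iii) Let $e\perp u$ be a unit vector. Let $u'$ be the point of the great circle arc from $u$ to $e$
with $\|u'-u\|=\sqrt t$. Then $\langle u',e\rangle\ge\frac{\sqrt3}2\sqrt t$ and $w(u')\le2\sqrt t$. By
(\ref{dense}), some $x\in P\cap S^{d-1}$ has $\|x-u'\|\le\sqrt t/15$. This point satisfies
$1-\langle x,u\rangle=\|x-u\|^2/2\le t$ and $\langle x,e\rangle\ge\sqrt t/2$. The same argument applies
to $-e$.

(iv) Fix $u$ with $w(u)>0$. The variables $U_z=\|x_z-u\|/w(u)$, $z\in Z(u)$, are independent, take
values in $[0,1]$, and have bounded densities. Suppose that $x_z$ is the point of $X$ nearest to $u$.
If $\rho_b(u)=w(u)/2$, then $w(u)/\delta_b(u)\le5$ by (\ref{dense}). The remaining factors of $Y(u)$
equal $2/|U_{z'}-U_z|$ for distinct $z'\in Z(u)\setminus\{z\}$. Hence
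$$
Y(u)^{1-1/N}\le5^d\sum_{z\in Z(u)}\ \prod_{z'\in Z(u)\setminus\{z\}}|U_{z'}-U_z|^{-1+1/N}.
$$
Given $U_z$, the factors are independent and have expectation $\ll N$. So
$\E Y(u)^{1-1/N}\le N^{c-2}$ for all $N\ge2$ and a suitable $c$. By Markov's inequality, the inequality
in (iv) fails for a given $N$ with probability at most $N^{-2}$. Since $\sum_{N\ge2}N^{-2}<1$, some
choice of $X$ works for all $N$.
\end{proof}

We now construct $K$. Let $P_0\subset B^d$ be a $d$-polytope any $d$ of whose vertices are affinely
independent. Let $\gamma_0(u)\ge\gamma_1(u)\ge\cdots$ be the scalar products of $u$ with its vertices.
Put
$$
w_0=1,\qquad\delta_{0,b}=\tfrac12(\gamma_0-\gamma_b),\qquad Y_0=\prod_{b=1}^{d-1}\delta_{0,b}^{-1}.
$$
The functions $\delta_{0,b}$ are $1$-Lipschitz and at most $w_0$. Since $P_0$ has diameter at most
$2$, the proof of Lemma~\ref{net}(ii) applies to $P_0$, with $H$ spanned by the $b$ highest vertices.
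Also $\int Y_0^{1-1/N}du\ll N^{d-1}$. Indeed, $1/Y_0(u)$ is the absolute value of one of finitely many
products of $d-1$ linearly independent linear forms. For each product, the integral over $S^{d-1}$ is
at most a constant times the integral over $B^d$, and the latter is $\ll N^{d-1}$ by a linear change
of variables.

Suppose that $m\ge1$ and that the levels $0,\ldots,m-1$ are defined. Let $\D_m(u)$ be the list of the
numbers $\delta_{i,b}(u)$ with $i<m$ and $1\le b\le d-1$, counted with multiplicity. Let
$\delta^m_b(u)$ be its $b$-th smallest member, and set
$$
w_m=\delta^m_k .
$$
This function is $1$-Lipschitz and positive almost everywhere, and
$w_m\le\delta_{m-1,k}\le w_{m-1}$. Apply Lemma~\ref{net} to $w_m$ and the measures
$d\omega_N=(Y_0\cdots Y_{m-1})^{1-1/N}du$. This gives $P_m$, $\delta_{m,b}$ and $Y_m\ge1$. By induction
the measures are finite, and
\begin{equation}\label{Yint}
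\int_{S^{d-1}}(Y_0\cdots Y_{m-1})^{1-1/N}du\le N^{cm}\qquad\text{for all }m\ge1,\ N\ge2 .
\end{equation}

Finally, fix $\eta\in(0,1]$, let $r_0=1$ and $r_m=\eta e^{-m^2}$ for $m\ge1$, and define
$$
K=\sum_{m=0}^\infty r_mP_m .
$$
This is a convex body within Hausdorff distance $\eta$ of $P_0$. The dilates of such bodies are
therefore dense. A dilation only multiplies the variance by a constant, so it remains to bound the
variance for $K$.

Fix a direction $u$ at which all $\delta_{m,b}$ are positive. Almost every $u$ has this property, and
we drop $u$ from the notation. We need two estimates.

First, let $\Pi_m(v)=\prod_{\delta\in\D_m}\max\{1,v/\delta\}$ for $v>0$, with $\Pi_0=1$. All numbers of
level $m$ are at most $w_m$, and at least $k$ members of $\D_{m+1}$ are at most $w_{m+1}$. Hence
$$
\Pi_{m+1}(w_m)=Y_m\Pi_m(w_m),\qquad\Pi_{m+1}(w_{m+1})\le(w_{m+1}/w_m)^k\,\Pi_{m+1}(w_m).
$$
By induction,
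\begin{equation}\label{Pi}
\Pi_m(w_{m-1})\le w_{m-1}^k\,Y_0\cdots Y_{m-1}\qquad\text{for }m\ge1 .
\end{equation}

Second, the semi-axes attached to the cap $K(u,t)$ satisfy
\begin{equation}\label{axes}
\ell_{d-b}\ll\frac{mt}{\delta^m_b}+r_mw_m+\sqrt{r_mt}
\qquad\text{for }m\ge1,\ 1\le b\le d-1 .
\end{equation}
To see this, note that $K(u,t)\subset\sum_ir_iP_i(u,t/r_i)$. For $i<m$, let $b_i$ be the number of
members of level $i$ in $\D_m$ that are smaller than $\delta_b^m$. Then $\sum_{i<m}b_i\le b-1$ and
$\delta_{i,b_i+1}\ge\delta^m_b$. By Lemma~\ref{net}(ii), the $i$-th summand lies within distance
$t/\delta^m_b$ of a flat of dimension at most $b_i$. By Lemma~\ref{net}(i), the summands with $i\ge m$
have total diameter $\ll r_mw_m+\sqrt{r_mt}$. So, up to a constant factor, the right side of
(\ref{axes}) bounds the distance of all points of $K(u,t)$ from a flat of dimension at most $b-1$.
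It therefore bounds the $b$-th largest semi-axis.

Take $\eps$ and $\Xi$ from Lemma~\ref{integral}, and put
$$
N=\lceil2\sqrt{\log n}\,\rceil,\qquad Y=Y_0\cdots Y_{N-1}.
$$
We write $f\lesssim g$ for $f\le e^{cN}g$.

\begin{lemma}\label{key}
For almost every $u$, and every $t$ with $\xi=u/t\in\Xi$,
$$
t^{-d}\sigma_j(\xi)^2\lesssim\eps^{-1-\frac q{q+2}}\,Y(u).
$$
\end{lemma}

\begin{proof}
Let $m$ be the least index with $r_mw_m^2\le t$. As $1/n\le t<1$ for large $n$, we have $m\ge1$ and
$r_{m-1}>1/n$, so $m\le N$. Write
$$
r=r_m,\qquad w=w_{m-1},\qquad\theta=\sqrt{t/r},\qquad\phi=\theta/w .
$$
Then $w_m\le\theta$ and $t<r_{m-1}w^2$. Since $r_{m-1}\lesssim r$, we also have $\phi\lesssim1$.

The cap $K(u,t)$ contains a translate of $rP_m(u,t/r)$. If $t\le r$, then Lemma~\ref{net}(iii) gives
$\ell_1\gg\sqrt{rt}$. If $t>r$, the same follows from $\ell_1\gg t$. Therefore
\begin{equation}\label{curv}
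\sigma_j(\xi)^2\le(t/\ell_1^2)^q\ll r^{-q}.
\end{equation}

Since $rw_m\le\sqrt{rt}=t/\theta$, (\ref{axes}) gives
\begin{equation}\label{axes2}
\ell_{d-b}\lesssim t/\min\{\delta_b^m,\theta\},\qquad b=1,\ldots,d-1 .
\end{equation}
Let $p$ be the number of $b\le d-1$ with $\delta^m_b>\theta$. As $\delta_k^m=w_m\le\theta$, we have
$p\le d-1-k=q$. By (\ref{box}), (\ref{axes2}) and (\ref{Pi}),
\begin{equation}\label{count}
\eps t^{-d}\ll\prod_{b=1}^{d-1}\frac{\ell_{d-b}}t
\lesssim\theta^{-p}\prod_{b=1}^{d-1-p}\frac1{\delta_b^m}
\le\theta^{-p}\,\frac{\Pi_m(w)}{w^{d-1-p}}\le\phi^{-p}w^{-q}\,Y .
\end{equation}

It remains to bound $\phi^{-p}$. Apply (\ref{axes}) with $m-1$ in place of $m$, and with $b=k$. Since
$d-k=q+1$ and $t<r_{m-1}w^2$, we get $\ell_{q+1}\lesssim rw$. For $m=1$ this holds trivially, as $rw$
is then a constant. By (\ref{axes2}), $\ell_1,\ldots,\ell_p\lesssim t/\theta=r\theta$. Hence
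$$
\eps\ll t\ell_1\cdots\ell_{q+1}\lesssim r\theta^2(r\theta)^p(rw)^{q+1-p}\le(rw)^{q+2}\phi^{p+2}.
$$
Using $p\le q$ and $\phi\lesssim1$, we conclude that
$$
\phi^{-p}=\phi^{\frac{2(q-p)}{q+2}}\left(\phi^{-(p+2)}\right)^{\frac q{q+2}}
\lesssim(rw)^q\,\eps^{-\frac q{q+2}} .
$$
Insert this into (\ref{count}) and multiply by (\ref{curv}). The powers of $r$ and $w$ cancel, and
the lemma follows.
\end{proof}

On $\Xi$ we also have the trivial bound $t^{-d}\sigma_j^2\ll t^{-d-q}\le n^{2d}$. So in
Lemma~\ref{key} we may replace $Y$ by
$$
\min\{Y,n^{2d}\}\le n^{2d/N}Y^{1-1/N}\lesssim Y^{1-1/N}.
$$
In polar coordinates $d\xi=t^{-d}\,(dt/t)\,du$, and $1/n\le t<1$ on $\Xi$. Now (\ref{Yint}) gives
$$
\int_\Xi\sigma_j(\xi)^2d\xi\lesssim\eps^{-1-\frac q{q+2}}\,(\log n)\int_{S^{d-1}}Y^{1-1/N}du
\le N^{cN}\eps^{-1-\frac q{q+2}} .
$$
By Lemma~\ref{integral},
$$
\var V_s(K_n)\le N^{cN}\,n^{-2+\frac q{q+2}}=N^{cN}\,n^{-\alpha_s}.
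$$
Since $N\log N\ll\sqrt{\log n}\,\log\log n$, this proves Theorem~\ref{upper}.

\section{Proof of Theorem~\ref{trade}}

We return to an arbitrary $K$ and to the notation at the end of Section~4. Put $p=p_{d-s}$ and
$p'=p_{d-s'}$. By (\ref{moment}) it suffices to show that
\begin{equation}\label{interp}
S(p)^{d+1}S(p')\gg1 .
\end{equation}
If $p'\ge1$, this follows from (\ref{holder}). Otherwise $0<p'<1<p$, and H\"older's inequality gives
$$
1\ll S(1)^{p-p'}\le S(p')^{p-1}S(p)^{1-p'} .
$$
Here $p-1\ge1/(q+2)\ge1/(d+1)$, so $(1-p')/(p-1)\le d+1$. Since $S(p)\gg1$, (\ref{interp}) follows.

\section{Proof of Theorem~\ref{baire}}

We use the category argument of Gruber \cite{Gru83}. For fixed $n$, the variance of $V_s(K_n)$ is a
continuous function of $K$, because the uniform distribution on $K$ depends continuously on $K$ in
total variation. So the sets
$$
\mathcal O_{s,N}=\{K:\ \var V_s(K_n)<n^{-\alpha_s+1/N}\text{ for some }n\ge N\}
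$$
are open. For $s\le(d+1)/2$ they contain all $C^2_+$ bodies by (\ref{smooth}), so they are dense. For
$(d+1)/2<s\le d-1$ they are dense by Theorem~\ref{upper}. Thus the complement of their intersection
over all $s$ and $N$ is of first category. For $K$ in the intersection, the lower limit in
Theorem~\ref{baire} is at most $-\alpha_s$. By Theorem~\ref{lower} it is at least $-\alpha_s$.

\small
\begin{thebibliography}{99}

\bibitem{Bar89} I. B\'ar\'any, Intrinsic volumes and $f$-vectors of random polytopes,
\emph{Math. Ann.} 285 (1989), 671--699.

\bibitem{BFV10} I. B\'ar\'any, F. Fodor, V. V\'{\i}gh, Intrinsic volumes of inscribed random polytopes
in smooth convex bodies, \emph{Adv. in Appl. Probab.} 42 (2010), 605--619. arXiv:0906.0309.

\bibitem{BL88} I. B\'ar\'any, D. G. Larman, Convex bodies, economic cap coverings, random polytopes,
\emph{Mathematika} 35 (1988), 274--291.

\bibitem{BR10} I. B\'ar\'any, M. Reitzner, On the variance of random polytopes,
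\emph{Adv. Math.} 225 (2010), 1986--2001.

\bibitem{BFRV09} K. J. B\"or\"oczky, F. Fodor, M. Reitzner, V. V\'{\i}gh, Mean width of random polytopes
in a reasonably smooth convex body, \emph{J. Multivariate Anal.} 100 (2009), 2287--2295.

\bibitem{CSY13} P. Calka, T. Schreiber, J. E. Yukich, Brownian limits, local limits and variance
asymptotics for convex hulls in the ball, \emph{Ann. Probab.} 41 (2013), 50--108.

\bibitem{ES81} B. Efron, C. Stein, The jackknife estimate of variance,
\emph{Ann. Statist.} 9 (1981), 586--596.

\bibitem{ELR70} G. Ewald, D. G. Larman, C. A. Rogers, The directions of the line segments and of the
$r$-dimensional balls on the boundary of a convex body in Euclidean space,
\emph{Mathematika} 17 (1970), 1--20.

\bibitem{Far03} D. Faraco, Milton's conjecture on the regularity of solutions to isotropic equations,
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 20 (2003), 889--909.

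\bibitem{FR21} L. Fej\'er, F. Riesz, \"Uber einige funktionentheoretische Ungleichungen,
\emph{Math. Z.} 11 (1921), 305--314.

\bibitem{Gru83} P. M. Gruber, In most cases approximation is irregular,
\emph{Rend. Sem. Mat. Univ. Politec. Torino} 41 (1983), 19--33.

\bibitem{Haj68} J. H\'ajek, Asymptotic normality of simple linear rank statistics under alternatives,
\emph{Ann. Math. Statist.} 39 (1968), 325--346.

\bibitem{HW87} D. Haussler, E. Welzl, $\eps$-nets and simplex range queries,
\emph{Discrete Comput. Geom.} 2 (1987), 127--151.

\bibitem{Par11} J. Pardon, Central limit theorems for random polygons in an arbitrary convex set,
\emph{Ann. Probab.} 39 (2011), 881--903.

\bibitem{Rei03} M. Reitzner, Random polytopes and the Efron--Stein jackknife inequality,
\emph{Ann. Probab.} 31 (2003), 2136--2166.

\bibitem{Rei05} M. Reitzner, Central limit theorems for random polytopes,
\emph{Probab. Theory Related Fields} 133 (2005), 483--507.

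\bibitem{Sch87} R. Schneider, Approximation of convex bodies by random polytopes,
\emph{Aequationes Math.} 32 (1987), 304--310.

\bibitem{SchW08} R. Schneider, W. Weil, \emph{Stochastic and Integral Geometry}, Springer, Berlin, 2008.

\bibitem{TTW18} C. Th\"ale, N. Turchi, F. Wespi, Random polytopes: central limit theorems for intrinsic
volumes, \emph{Proc. Amer. Math. Soc.} 146 (2018), 3063--3071.

\bibitem{TW26} C. Th\"ale, S. Winter, Floating body asymptotics via fractal strings,
arXiv:2611.16052 (2026).

\end{thebibliography}

\end{document}
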